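# Universal Information Characterizes Weak Cotype 2

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider the recovery of a bounded linear operator from a real Hilbert space into a Banach space $Z$, using nonadaptive linear measurements. One algorithm is known to be optimal for all unitarily invariant, quasiconvex, monotone functionals of the norm of the error. We ask when one set of measurements also serves all these criteria. We show that $O(n)$ measurements always match the best $n$ for every criterion, up to a constant factor, if and only if $Z$ has weak cotype 2. The same condition is necessary and sufficient for $n$ measurements to be optimal, up to a constant factor, in the worst case and the Gaussian average case at once. For $L_p$, $1\le p<2$, all criteria can be served by $(1+\varepsilon)n$ measurements, but not always by $n$. For $L_q$, $2<q<\infty$, the number required in general is $\exp(n^{1+q/2+o(1)})$, and for $L_\infty$ it is doubly exponential in $n$.

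## Background and Setting

Micchelli [6] showed by a reflection argument that the optimal *algorithm* for a linear problem on a Hilbert space depends neither on the error criterion nor on the norm of the target space. When the target is also a Hilbert space, he used Mirsky's theorem [8] to show that the optimal *information* is likewise the same for the worst case and for all $p$-errors. For the mean square error this is due to Traub, Wasilkowski, and Woźniakowski [10]. The second result rests on the singular value decomposition, while the first does not. We ask for which target spaces the second one survives, up to constants, and what it costs in the others.

Let $X$ be a real Hilbert space with norm $|\cdot|$, let $Z\ne\{0\}$ be a real Banach space, and let $U:X\to Z$ be bounded and linear. *Information of cardinality $n$* is a map $Ix=((y_1,x),\dots,(y_n,x))$, and an *algorithm* is any map $A:\mathbb R^n\to Z$. Subspaces are always closed. We write $P_V$ for the orthogonal projection onto $V$, and $P_I$ for $P_{\ker I}$.

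A *criterion* assigns to each function $\varphi:X\to[0,\infty)$ a value $h(\varphi)\in[0,\infty]$ in such a way that

(a) $h(\varphi\circ R)=h(\varphi)$ for every orthogonal operator $R$;

(b) $\varphi\le\frac12(\varphi_1+\varphi_2)$ implies $h(\varphi)\le\max(h(\varphi_1),h(\varphi_2))$.

For a map $F:X\to Z$ we put $H(F)=h(\|F(\cdot)\|)$, and we also call $H$ a criterion. These are the axioms of [6] for functionals that depend monotonically on the norm of the error. They cover the worst case and average case errors considered there, with upper integrals where measurability fails.

For linear $T$, three examples will be used:

$$
\|T\|,\qquad \ell(T)=\sup_F \mathbb E\|Tg_F\|,\qquad H_\xi(T)=\sup_R\mathbb E\|TR\xi\|.
$$

Here $g_F$ is a standard Gaussian vector in a finite dimensional subspace $F$. For finite dimensional $X$, the number $\ell(T)$ is thus the Gaussian average case error. In the third example $\xi$ is a fixed random vector, so $H_\xi$ is the average error for a prior known only up to a rotation.

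The argument of [6] is short. If $R=1-2P_I$, then $IR=I$, and so

$$
2UP_Ix=(Ux-AIx)-(URx-AIRx).
$$

Hence $H(UP_I)\le H(U-AI)$ for all $H$ and $A$, and $UP_I$ is the error of the algorithm $U(1-P_I)$.

We call information $J$ *$(n,C)$-universal* for $U$ if

$$
H(C^{-1}UP_J)\le H(UP_I)
$$

for every criterion $H$ and all information $I$ of cardinality at most $n$. The competitor $I$ may be tailored to $H$, but $J$ may not. Let $m_n(Z,C)$ be the least $m$ such that every $U$, from any Hilbert space into $Z$, has $(n,C)$-universal information of cardinality at most $m$.

Put
$$a_k(T)=\inf\{\|T|_V\|:\operatorname{codim}V<k\}.$$
Then $a_{n+1}(U)$ is the least worst case error with $n$ measurements. The infimum is attained, as one sees by taking weak limits of orthonormal bases of the spaces $V^\perp$.

Following Milman and Pisier [7] (see also [9, Chapter 10]), $Z$ has *weak cotype 2* if there is a constant $w\ge1$ such that

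$$
\sqrt k\,a_k(T)\le w\,\ell(T)\tag{1}
$$

for all $k$ and all $T$ from finite dimensional Hilbert spaces into $Z$. It is customary to define $\ell$ by a second moment, which changes it by an absolute factor at most. Every space of cotype 2 has this property, in particular $L_p$ for $1\le p\le2$.

Inequality (1) compares the *values* of two errors. Our main result, Theorem 2, says that it is also the exact condition for the errors to have common near *minimizers*. Theorems 3 and 4 then estimate $m_n$ for the Lebesgue spaces. To my knowledge, the earlier results on information that is optimal for several criteria concern Hilbert targets.

## Comparison of Errors

Write $\varphi\prec\psi$ if $h(\varphi)\le h(\psi)$ for every criterion. For operators, $T\prec T'$ means $\|T\cdot\|\prec\|T'\cdot\|$. We use the following rules freely.

* The relation is transitive and is implied by $\varphi\le\psi$. Also $\varphi\circ R\prec\varphi$ for orthogonal $R$.
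* Both sides may be multiplied by $c>0$, since $h(c\,\cdot)$ is again a criterion. Thus $J$ is $(n,C)$-universal exactly when $UP_J\prec C\,UP_I$ for all $I$ of cardinality at most $n$.
* If $2^s$ functions are each $\prec\psi$, then so is their average.
* If $\varphi$ is a seminorm, then $\varphi\circ P_V\prec\varphi$, because $P_V$ is the average of $1$ and $2P_V-1$.

Recall also that an isometry between finite dimensional subspaces of $X$ extends to an orthogonal operator on $X$.

**Lemma 1.** *Suppose $\sigma=\max_{j\le k}\sqrt j\,a_j(T)>0$. Then there are $M\le k$, $b>0$, and orthonormal vectors $e_1,\dots,e_M$ with span $F$ such that*

$$
\|Te_i\|\ge b,\qquad \|T|_F\|\le 2b,\qquad b\sqrt M\ge\sigma/2 .
$$

*Proof.* Let $j$ attain the maximum, and put $M=\lceil j/2\rceil$ and $b=\frac34a_j(T)$. Then $b\sqrt M\ge\sigma/2$ and $a_M(T)\le\sqrt2\,a_j(T)<2b$. Hence $\|T|_V\|\le2b$ for some $V$ of codimension less than $M$.

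For $i\le M$, the space $V\cap\{e_1,\dots,e_{i-1}\}^\perp$ has codimension at most $2M-2<j$. It therefore contains a unit vector $e_i$ with $\|Te_i\|\ge b$. ∎

**Lemma 2.** *Let $Z$ satisfy* (1). *If $T:X\to Z$, $1\le k\le n$, and $D\subset X$ has dimension at most $n$, then*

$$
a_k(T)\,|P_Dx|\ \prec\ 32\,w\sqrt{n/k}\;\|Tx\|.
$$

*Proof.* Assume $a_k(T)>0$ and apply Lemma 1. If $P$ is an orthogonal projection in $F$ of corank $r\le M/16$, then

$$
Mb\le\sum_i\|Te_i\|\le M\|TP\|+2b\sum_i|(1-P)e_i|\le M\|TP\|+2b\sqrt{Mr},
$$

so $\|TP\|\ge b/2$. Applying (1) to $T|_F$ with the index $\lfloor M/16\rfloor+1$ gives

$$
\ell(T|_F)\ge\frac{b\sqrt M}{8w}\ge\frac{\sqrt k\,a_k(T)}{16w}.
$$

Enlarge $F$ to a subspace $F'$ of dimension $\max(M,\dim D)\le n$. The mean $\mu$ of $\|Tx\|$ on the unit sphere of $F'$ is at least $\ell(T|_F)/\sqrt n$.

Let $R_1,R_2,\dots$ be independent Haar distributed orthogonal operators on $F'$. By the law of large numbers and equicontinuity, $2^{-s}\sum_{i\le2^s}\|TR_ix\|$ converges almost surely to $\mu$, uniformly on that sphere. Thus, for some choice of $s$ and the $R_i$,

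$$
\tfrac12\mu|P_{F'}x|\le2^{-s}\sum_{i\le2^s}\|TR_iP_{F'}x\|\prec\|Tx\|.
$$

Finally, $|P_Dx|\le|P_{F'}Rx|$ for any orthogonal $R$ that maps $D$ into $F'$. ∎

## Universal Information: The Case of Weak Cotype 2

Under (1), slightly oversampled worst case optimal information is good for every criterion. Without oversampling, any given information can be made good in the worst case at a bounded cost in every other criterion.

**Theorem 1.** *Let $Z$ satisfy* (1), *and let $U:X\to Z$.*

(A) *Let $n\le m<2n$ and $\lambda\ge1$. Any information $J$ with $\|UP_J\|\le\lambda a_{m+1}(U)$ is $(n,C)$-universal with*
$$C=64\lambda w\sqrt{n/(m-n+1)}.$$

(B) *For all information $I$ of cardinality at most $n$, there is $J$ of cardinality at most $n$ such that*
$$\|UP_J\|\le\sqrt2\,a_{n+1}(U)\qquad\text{and}\qquad UP_J\prec64w\,UP_I.$$

*Proof.* (A) Let $I$ have cardinality at most $n$. Put $V=\ker J$, $W=\ker I$, and $D=V\ominus(V\cap W)$, so that $\dim D\le n$.

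Let $k=m-n+1$. A subspace of codimension less than $k$ meets $W$ in a subspace of codimension at most $m$. Hence $a_{m+1}(U)\le a_k(UP_I)$, and

$$
\|UP_Jx\|\le\|UP_IP_{V\cap W}x\|+\lambda a_k(UP_I)\,|P_Dx|.
$$

The first term is $\prec\|UP_Ix\|$. Lemma 2, with $T=UP_I$, handles the second.

(B) Put $t=a_{n+1}(U)$, and choose $W_0$ of codimension at most $n$ with $\|U|_{W_0}\|\le t$. Let $W=\ker I$ have codimension $n'\le n$. Among the subspaces of $W$ on which $U$ has norm at most $t$, choose $W_1$ of least codimension $r$ in $W$. The candidate $W\cap W_0$ shows that $r\le n$.

Since $\dim W_1^\perp=n'+r$, we can choose $D\subset W_0\cap W_1^\perp$ of dimension $\max(0,n'+r-n)\le r$. Then $W_1\oplus D$ has codimension at most $n$, and we take it as the kernel of $J$. We have

$$
\|UP_Jx\|\le\|UP_IP_{W_1}x\|+t|P_Dx|\le\sqrt2\,t|x|.
$$

If $r=0$, then $D=\{0\}$ and we are done. Otherwise the minimality of $r$ gives $a_r(UP_I)\ge t$, and we apply Lemma 2 with both indices equal to $r$. ∎

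One consequence is a substitute for the singular vectors. List worst case optimal functionals for the cardinalities $1,2,4,\dots$ in a single sequence. Its first $8n$ members include an optimal set of size at least $2n$. By (A) with $m=2n-1$, they are $(n,64w)$-universal, for every $n$ at once.

## Main Point

We now show that no other spaces behave in this way. We need two standard Gaussian inequalities [4, Chapters 1 and 3].

The first is the Chevet–Gordon inequality. If $G$ is an $M\times d$ matrix with independent standard Gaussian entries and $u:\mathbb R^M\to Z$, then

$$
\mathbb E\|uG\|\le\ell(u)+\sqrt d\,\|u\|,\qquad\text{while}\qquad \mathbb E\,\ell(uG)\le\sqrt d\,\ell(u)\tag{2}
$$

follows from Fubini's theorem. The second is Gaussian concentration, which we use as follows.

**Lemma 3.** *Let $T:\mathbb R^d\to Z$, let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $t>0$. With probability at least $1-5^{nd}e^{-Mt^2/2}$, all contractions $B:\mathbb R^n\to\mathbb R^d$ satisfy*

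$$
\frac1M\sum_k\|TBg_k\|\le2\ell(T)+2t\|T\|.
$$

*Proof.* For fixed $B$, the left side has mean $\ell(TB)\le\ell(T)$ and is $\|T\|/\sqrt M$-Lipschitz in $(g_k)$. It therefore exceeds $\ell(T)+t\|T\|$ with probability at most $e^{-Mt^2/2}$.

As a function of $B$ it is a seminorm. Its supremum is thus at most twice its maximum on a $\frac12$-net of the contractions, and there is such a net with at most $5^{nd}$ points. ∎

**Theorem 2.** *For a real Banach space $Z$ the following are equivalent.*

(i) *$Z$ has weak cotype 2.*

(ii) *There is $C$ such that, for every finite dimensional $X$, every $U:X\to Z$, and every $n$, some $J$ of cardinality at most $n$ satisfies both*
$$
\|UP_J\|\le C\min_I\|UP_I\|\quad\text{and}\quad \ell(UP_J)\le C\min_I\ell(UP_I),
$$
*the minima being over information of cardinality at most $n$.*

(iii) *For every $\varepsilon>0$ there is $C$ with $m_n(Z,C)\le(1+\varepsilon)n$ for all $n$.*

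(iv) *There are $C$ and $K$ with $m_n(Z,C)\le Kn$ for all $n$.*

*Proof.* Theorem 1(B), applied to average case optimal information, shows that (i) implies (ii). For $\varepsilon<1$, Theorem 1(A) with $m=n+\lfloor\varepsilon n\rfloor$ gives (iii) with $C=64w/\sqrt\varepsilon$. Clearly (iii) implies (iv).

Now suppose that (i) fails, so that $Z$ is infinite dimensional. Given $\delta>0$, choose $T$ and $k$ with $\sqrt k\,a_k(T)>\ell(T)/\delta$. Lemma 1, with $u=T|_F/(2b)$, yields an operator $u:\mathbb R^M\to Z$ such that

$$
\|u\|\le1,\qquad\|ue_k\|\ge\tfrac12\quad(k\le M),\qquad\ell(u)\le\delta\sqrt M.\tag{3}
$$

Since $\ell(u)\ge\frac13$, we have $M\ge1/\delta$ when $\delta$ is small.

*Failure of* (ii). Suppose (ii) holds with $C\ge1$, and put $\beta=1/(8C)$. Take finitely many functionals of norm one that norm the range of $u$ within a factor 2, and let $Z_0$ be their common kernel. Then $\|z\|\le3\|ux+z\|$ for all $z\in Z_0$ and all $x$. By Dvoretzky's theorem there is $v:\mathbb R^M\to Z_0$ with $|x|\le\|vx\|\le2|x|$. Define

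$$
U(x',x'')=ux'+\beta vx''
$$

on $\mathbb R^M\oplus\mathbb R^M$, with coordinate projections $E',E''$, and take $n=M$. Note that $\|U\|\le2$.

Observing $x'$ gives worst case error at most $2\beta$. Observing $x''$ gives average error at most $\delta\sqrt M$. Let $J$ be as in (ii), and put $P=P_J$ and $Q=1-P$. Then $\|UP\|\le\frac14$, so

$$
\tfrac12\le\|U(e_k,0)\|\le\tfrac14+2|Q(e_k,0)|.
$$

It follows that $\operatorname{tr}(E'Q)\ge M/64$. As $\operatorname{tr}Q\le M$, we also get $\operatorname{tr}(E''P)\ge M/64$. For any matrix $B$ we have $\mathbb E|Bg|\ge\frac12\|B\|_{HS}$. Therefore

$$
C\delta\sqrt M\ge\ell(UP)\ge\frac\beta3\,\mathbb E|E''Pg|\ge\frac{\beta\sqrt M}{48},
$$

which is false for small $\delta$.

*Failure of* (iv). Suppose (iv) holds with an integer $K\ge1$. Put
$$L=2K,\qquad n=\lceil\delta M\rceil\le2\delta M,\qquad d=Ln.$$
Split $X=\mathbb R^d$ into $L$ blocks of dimension $n$, with projections $E_i$. Let $G$ be an $M\times d$ Gaussian matrix with rows $g_k=G^*e_k$, and set $U=uG$. For fixed $G$, let $H_i=H_\xi$ with $\xi$ uniformly distributed on $E_ig_1,\dots,E_ig_M$. We show that $H_i$ is small if block $i$ is observed, but that $Kn$ functionals cannot make all the $H_i$ small.

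We have $\delta\sqrt M\le\sqrt{\delta n}$. By (2), (3), and Markov's inequality, with probability at least $\frac34$,

$$
\|U\|\le16\sqrt d,\qquad \ell(U)\le8\sqrt{L\delta}\;n .
$$

The operator $U(1-E_i)$ is independent of the vectors $E_ig_k$. Apply Lemma 3 to it with $t^2=8nd/M\le16\delta d$. The probability of failure for some $i$ is at most $Le^{-2nd}\le\frac14$. Thus, with probability at least $\frac12$,

$$
H_i(U(1-E_i))\le144\,L\sqrt\delta\;n\qquad(i\le L).\tag{4}
$$

Next choose functionals $f_k$ of norm one with $f_k(ue_k)\ge\frac12$, and put $\Theta=\sum_ke_k(u^*f_k)^{\mathsf T}$. Then $\operatorname{tr}\Theta\ge M/2$ and $\|\Theta\|_{HS}^2\le M$. Each entry of
$$\Delta=G^*\Theta G-(\operatorname{tr}\Theta)1$$
has mean zero and variance at most $2M$. Hence $\|\Delta\|_{HS}\le d\sqrt{8M}$ with probability at least $\frac34$. Fix $G$ for which this and (4) both hold.

Let $P$ be any orthogonal projection of corank at most $Kn=d/2$. If $L\delta\le2^{-10}$, then

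$$
\sum_iH_i(UP)\ge\frac1M\sum_{i,k}f_k(uGPE_ig_k)=\frac1M\operatorname{tr}(PG^*\Theta G)\ge\frac d4-d\sqrt{\frac{8d}M}\ge\frac d8 .
$$

So $H_i(UP)\ge n/8$ for some $i$. For small $\delta$ this and (4) contradict $(n,C)$-universality. ∎

## The Price of Universality

Universal information exists for every target space, in a cardinality that depends only on $n$. On passing from $q\le2$ to $q>2$, however, the cardinality needed for $L_q=L_q[0,1]$ jumps from linear to more than exponential.

**Theorem 3.** *Let $C\ge32$ be fixed. There are positive constants $c_1,c_2$, depending only on $C$ and $q$, such that for all sufficiently large $n$,*

$$
c_1n^{1+q/2}\le\log m_n(L_q,C)\le c_2n^{1+q/2}\log^4n\qquad(2<q<\infty),
$$

$$
c_1n\le\log\log m_n(L_\infty,C)\le c_2n .
$$

*The last upper bound holds for every Banach space $Z$.*

The exponent $1+q/2$ also occurs in the lower bound of Li, Wang, and Woodruff [5] on the number of bits needed to describe a subspace norm of $L_q$. Our lower bound needs many norms that stay incomparable even when rotated and combined. We obtain them from random matrices, in the spirit of Gluskin [3].

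*Proof.*

*Upper Bound*

We first find a finite family $\mathcal N$ of seminorms on $\mathbb R^n$ such that every contraction $T:\mathbb R^n\to Z$ admits $\nu\in\mathcal N$ with

$$
\nu(x)\le\|Tx\|+|x|/n,\qquad\|Tx\|\le2\nu(x)+2|x|/n.\tag{5}
$$

There are vectors $v_1,\dots,v_M$, necessarily in the Euclidean unit ball, such that

$$
\tfrac12\|Tx\|\le\big\|((v_k,x))_{k\le M}\big\|_q\le\|Tx\|.
$$

For arbitrary $Z$ this holds with $q=\infty$ and $M=5^n$: take a $\frac12$-net of $T^*(B_{Z^*})$ in its own norm. For $Z=L_q$, $2<q<\infty$, it holds with $M=\lceil c_qn^{q/2}\log^3n\rceil$, because every subspace of $L_q$ of dimension at most $n$ embeds in $\ell_q^M$ with distortion at most 2. See [4, Theorem 15.13], which is based on [1].

Moving each $v_k$ to a fixed $(nM)^{-1}$-net of the ball gives (5), with $|\mathcal N|\le(3nM)^{nM}$. It therefore suffices to prove that

$$
m_n(Z,32)\le n(|\mathcal N|+2).
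$$

If $a_{n+1}(U)=0$, then $U$ is recovered exactly from $n$ functionals. Otherwise normalize so that $a_{n+1}(U)=1$, and choose $W_0$ of codimension at most $n$ with $\|U|_{W_0}\|\le1$.

Say that a subspace $W$ *contains* $\nu$ if there is a linear isometry $B:\mathbb R^n\to W$ with $\nu(x)\le\|UBx\|+|x|/n$ for all $x$. For each $\nu\in\mathcal N$ that is not contained in some subspace of codimension at most $n$, select one such subspace $W_\nu$. Let $V$ be the intersection of $W_0$ and all the selected $W_\nu$. Its codimension is at most $n(|\mathcal N|+1)$. If $\dim V<n$, we can afford to observe all of $X$. Otherwise take $J$ with kernel $V$.

Let $I$ have cardinality at most $n$, and put $W=\ker I$ and $D=V\ominus(V\cap W)$. Choose an isometry $B_0:\mathbb R^n\to V$ whose range contains $D$, and take $\nu$ as in (5) for $T=UB_0$. Then $V$ contains $\nu$, so no $W_\nu$ can have been selected. Consequently $W$ contains $\nu$, by means of some isometry $B$. Extend $BB_0^{-1}$ to an orthogonal operator $R$. By (5),

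$$
\|UP_Jx\|\le\|UP_IP_{V\cap W}x\|+2\|UP_IRP_Dx\|+\frac4n|P_Dx|.
$$

Put $\psi(x)=\|UP_Ix\|$. The sum of the first two terms is $\prec4\psi$.

Since $\|UP_I\|\ge1$, there is a unit vector $e$ with $\psi(e)\ge\frac12$. Projecting onto $e$ and rotating, we get $|(x,e')|\prec2\psi$ for every unit vector $e'$. Now $|P_Dx|$ is at most a sum of $n$ such functions. Padding this sum with zeros to a power of 2 gives $|P_Dx|/n\prec4\psi$. Altogether $UP_J\prec32\,UP_I$.

*Lower Bound*

Let $2<q\le\infty$, and let $\delta\in(0,1)$ be chosen later. Let $M$ be the largest integer for which a standard Gaussian vector in $\mathbb R^M$ has $\mathbb E\|g\|_q\le\delta\sqrt n$. For large $n$ we have $M\ge cn^{q/2}$ if $q<\infty$, and $M\ge e^{cn}$ if $q=\infty$, where $c=c(\delta,q)>0$. In particular $M/n\to\infty$.

Call a matrix $G:\mathbb R^n\to\ell_q^M$ with rows $g_k$ *good* if, for all $x\in\mathbb R^n$ and all $\Omega\subset\{1,\dots,M\}$,

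$$
\ell(G)\le10\delta n,\qquad\|G\|\le20\sqrt n,\qquad\sum_k|g_k|^2\le10nM,\tag{6}
$$

$$
\sum_k(g_k,x)^2\ge\frac M4|x|^2,\qquad\sum_{k\in\Omega}(g_k,x)^2\le1800\big(n+\sqrt{|\Omega|M}\big)|x|^2.\tag{7}
$$

For a Gaussian matrix and large $n$, each of these five conditions fails with probability at most $\frac1{10}$. For (6), use (2) and Markov's inequality. The first part of (7) holds because the least singular value is below $\sqrt M-\sqrt n-t$ with probability at most $e^{-t^2/2}$ [2, Theorem II.13]. For the second part, consider the norm

$$
N(y)=\max_\Omega\frac{(\sum_{k\in\Omega}y_k^2)^{1/2}}{\sqrt n+(|\Omega|M)^{1/4}}\le\min\big(n^{-1/2}|y|,\;M^{-1/4}\|y\|_4\big).
$$

By (2), $\mathbb E\max_{|x|\le1}N(Gx)\le3^{1/4}+1<3$, and Markov's inequality applies again.

Put $L=\lfloor\exp(\delta^2nM/8)\rfloor$. Draw $G_1,\dots,G_L$ independently from the Gaussian law conditioned on being good. The conditioning increases probabilities by a factor of at most 2. Write $g^i_k$ for the rows of $G_i$. For large $n$ we have $2L^25^{n^2}e^{-\delta^2nM/2}<1$. So by Lemma 3 with $t=\delta\sqrt n$, we can fix good matrices such that

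$$
\frac1M\sum_k\|G_jBg_k^i\|_q\le60\delta n\qquad(i\ne j,\ \|B\|\le1).\tag{8}
$$

On $X=(\mathbb R^n)^L$, with block projections $E_i$, define

$$
U(x_1,\dots,x_L)=(G_1x_1,\dots,G_Lx_L)\in\ell_q^{LM}\subset L_q .
$$

Regard $g_k^i$ as a vector in block $i$, and let $H_i=H_\xi$ with $\xi$ uniformly distributed on $g_1^i,\dots,g_M^i$.

If $P$ is an orthogonal projection of corank at most $Ln/2$, then $\operatorname{tr}(E_iP)\ge n/2$ for some $i$. One coordinate of $UPg_k^i$ equals $(g_k^i,Pg_k^i)$. Hence, by (7),

$$
H_i(UP)\ge\frac1M\sum_k(g_k^i,Pg_k^i)\ge\frac14\operatorname{tr}(E_iP)\ge\frac n8.\tag{9}
$$

We compare this with observing block $i$. Fix an orthogonal $R$, write $g_k=g_k^i$, and let $B_j$ be the restriction of $E_jR$ to block $i$. The numbers $\tau_j=\|B_j\|_{HS}^2/n$ sum to 1. Given $\tau>0$, call $j$ *large* if $\tau_j>\tau$, and *small* otherwise.

There are at most $1/\tau$ large indices. By (8), those different from $i$ contribute at most $60\delta n/\tau$ to $\frac1M\sum_k\|U(1-E_i)Rg_k\|_q$.

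Let $\rho_k$ be the maximum of $|B_jg_k|$ over small $j$. Partition the indices $k$ into sets $\Omega_j$ according to where this maximum is attained. Applying (7) to the rows of $B_j$, and then the Cauchy–Schwarz inequality, we get

$$
\frac1M\sum_k\rho_k^2\le1800\,n\sum_{j\text{ small}}\tau_j\Big(\frac nM+\sqrt{\frac{|\Omega_j|}M}\Big)\le1800\,n\Big(\frac nM+\sqrt\tau\Big).
$$

Since $\sum_j|B_jg_k|^2=|g_k|^2$, the small blocks of $URg_k$ together have $\ell_q$ norm at most $20\sqrt n\,|g_k|^{2/q}\rho_k^{1-2/q}$. Hölder's inequality and (6) now give

$$
H_i(U(1-E_i))\le n\Big[\frac{60\delta}\tau+860\Big(\frac nM+\sqrt\tau\Big)^{1/2-1/q}\Big].
$$

Choose first $\tau$ and then $\delta$ so that the bracket is less than $1/(8C)$ for all large $n$. By (9), $m_n(L_q,C)>Ln/2$, which proves both lower bounds. ∎

## The Need for Oversampling

Let $X$ be finite dimensional and let $Z$ be a Hilbert space. By interlacing of singular values, the first $n$ right singular vectors of $U$ are $(n,1)$-universal. One might therefore hope to take $\varepsilon=0$ in Theorem 2(iii), particularly in view of (ii). This is not possible.

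**Theorem 4.** *If $1\le p<2$ and $C\ge1$, then $m_n(L_p,C)>n$ for infinitely many $n$.*

*Proof.* Let $s\ge2$, and arrange the indices $j=1,\dots,s^2$ in a square array. Let $Y$ be the orthogonal sum of Euclidean spaces $Y_j$ of dimension $s^{4j}$, with projections $E_j$, and put $n=\dim Y$. For a row or column $a$, put $E_a=\sum_{j\in a}E_j$. Define

$$
\|y\|_{\rm row}=\Big(\sum_{a\text{ a row}}|E_ay|^p\Big)^{1/p},
$$

and define $\|y\|_{\rm col}$ in the same way. Both norms dominate $|y|$. The $\ell_p$ sum of these two normed spaces embeds isometrically in $L_p$, because Euclidean spaces do.

Let $\Lambda=\sum_js^{-j}E_j$. For $\lambda>0$ we map $X=Y\oplus Y$ into this $\ell_p$ sum by

$$
U_\lambda(x,y)=(\Lambda x+\lambda y,\,-\lambda y).
$$

Let $g_j$ be independent standard Gaussian vectors in $Y_j$. For each row or column $a$, put $\xi_a=\sum_{j\in a}s^{-j}g_j$ and $H_a=H_{(\xi_a,0)}$.

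For a row $a$, observe $y$. For a column $a$, observe $\Lambda x+\lambda y$. On the kernel of this information $I$, the operator $U_\lambda$ equals $(\Lambda x,0)$ or $(0,\Lambda x)$, respectively. So $H_a(U_\lambda P_I)$ is at most the supremum, over contractions $B$ of $Y$, of the expected norm of

$$
\Lambda B\xi_a=\sum_{i\in a}\sum_js^{-i-j}E_jBg_i ,
$$

the norm being the row norm for a row and the column norm for a column.

We have $\mathbb E|E_jBg_i|^2\le s^{4\min(i,j)}$. The terms with $j\ne i$ thus contribute at most $\sum_{i\in a}\sum_{j\ne i}s^{-|i-j|}\le4$. The terms with $j=i$ are orthogonal and lie in $E_aY$, where the norm is Euclidean. Hence

$$
H_a(U_\lambda P_I)\le\sqrt s+4.\tag{10}
$$

Suppose that every $U_\lambda$ has $(n,C)$-universal information of cardinality at most $n$, and let $P_\lambda$ be the projection onto its kernel. The worst case criterion gives $\|U_\lambda P_\lambda\|\le C'$, with $C'$ independent of $\lambda$. So $\lambda|y|\le C'|(x,y)|$ on the kernel. The kernel has dimension at least $n$. For $\lambda>2C'$ it is therefore a graph $\{(x,A_\lambda x/\lambda):x\in Y\}$ with $\|A_\lambda\|\le2C'$.

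Let $\lambda\to\infty$ along a sequence on which $A_\lambda$ converges. Then $U_\lambda P_\lambda(x,0)$ converges to $(B_1x,B_2x)$, where $B_1,B_2$ are linear and $B_1+B_2=\Lambda$. By (10), for every $a$,

$$
\mathbb E\|B_1\xi_a\|_{\rm row}\le C(\sqrt s+4),\qquad \mathbb E\|B_2\xi_a\|_{\rm col}\le C(\sqrt s+4).
$$

The entries of a column $a$ lie in distinct rows. By Hölder's and Jensen's inequalities,

$$
\mathbb E\|B_1\xi_a\|_{\rm row}\ge s^{1/p-1}\sum_{j\in a}s^{-j}\,\mathbb E|E_jB_1g_j|.
$$

The same holds for a row $a$, with $B_2$ and the column norm. Summing over all $2s$ rows and columns and using $B_1+B_2=\Lambda$, we obtain

$$
2sC(\sqrt s+4)\ge s^{1/p-1}\sum_js^{-2j}\,\mathbb E|g_j|\ge\tfrac12s^{1+1/p}.
$$

Since $p<2$, this fails for all large $s$. ∎

Theorems 3 and 4 exclude the bound $m_n\le n$, with any fixed constant, for every $L_q$ other than $L_2$. I do not know whether this bound forces $Z$ to be isomorphic to a Hilbert space, nor whether the logarithmic factor in Theorem 3 can be removed.
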